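# A SHORT PROOF OF THE LARGE DEVIATION PRINCIPLE FOR A RANDOM WALK WITH STATE-DEPENDENT NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the large deviation principle of Boué, Hernández-Hernández, and Ellis for random walks driven by state-dependent Markov noise. As in their theorem, the increments are bounded and Lipschitz in the state. On compact sets of states, the transition density of the noise is bounded above and away from zero, and it is continuous in the state uniformly in the noise variables. Both large deviation bounds come from one family of exponential martingales. For the lower bound we take the tilt proportional to the displacement between the walk and the target path, which reduces the proof to an integration by parts. The noise space need not be compact.

**Key words.** large deviations, recursive algorithms, state-dependent noise, exponential martingales

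**AMS subject classifications.** 60F10, 60J05, 62L20

## 1. Introduction

The subject of this paper is the sample path large deviation principle for a recursion whose noise is influenced by the current iterate. Such recursions are a standard model in stochastic approximation [17], where the current estimate of a parameter affects the law of the next observation. Boué, Hernández-Hernández, and Ellis [2, Theorem 2.1] established the principle under conditions placed directly on the update function and on the transition kernel. Our purpose is to give a simpler proof of their theorem.

**The model.** The noise takes values in a Polish space $\mathcal S$. We are given a measurable map $b:\mathbb R^d\times\mathcal S\to\mathbb R^d$ and a stochastic kernel $p(d\zeta|y,\xi)$ from $\mathbb R^d\times\mathcal S$ to $\mathcal S$. Starting from $(X_0^n,Z_0^n)=(x,\xi)$, the walk and its noise evolve for $0\le j<n$ according to

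$$
P_{x,\xi}\{Z_{j+1}^n\in d\zeta\mid\mathcal F_j^n\}=p(d\zeta|X_j^n,Z_j^n),\qquad X_{j+1}^n=X_j^n+\frac1n\,b(X_j^n,Z_{j+1}^n). \tag{1.1}
$$

Here $\mathcal F_j^n$ is generated by $(X_i^n,Z_i^n)$, $i\le j$. We write $X^n$ for the path that equals $X_j^n$ at time $j/n$ and is linear in between. It is a random element of $\mathcal C([0,1]:\mathbb R^d)$, which carries the supremum norm.

*Hypothesis* H.1.

(a) There are constants $B,K<\infty$ such that $|b(y,\zeta)|\le B$ and $|b(y,\zeta)-b(y',\zeta)|\le K|y-y'|$ for all $y,y',\zeta$.

(b) For some probability measure $\vartheta$ on $\mathcal S$ we have $p(d\zeta|y,\xi)=\tilde p^y(\xi,\zeta)\vartheta(d\zeta)$, with each $\tilde p^y$ measurable on $\mathcal S\times\mathcal S$.

(c) For each compact $\Delta\subset\mathbb R^d$ there are constants $0<a\le A<\infty$ with $a\le\tilde p^y\le A$ for $y\in\Delta$. The map $y\mapsto\tilde p^y$ is continuous on $\Delta$ in the supremum norm.

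This is Hypothesis H.1 of [2] with two requirements removed, namely continuity of $b$ in the noise variable and weak continuity of $p$.

The hard part of the theorem is the lower bound. The local rate function is infinite outside a bounded set of velocities, and its domain moves with the state. The usual plan is to construct a change of measure under which the walk converges to a prescribed path. One must then regularize the problem so that suitable tilts exist, and prove an averaging theorem for the tilted process.

In [2] this plan is carried out by the weak convergence method of [10]. The walk is perturbed by Gaussian noise, the path is replaced by a piecewise linear one, and the steps are grouped into blocks on which the noise equilibrates. Weak convergence proofs for related models appear in [3], which treats switching diffusions, and in [13], which allows decreasing step sizes and unbounded increments. We do not cover those models.

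An older line of work begins with Freidlin [12] and includes the theorem of Dupuis [9], which, as noted in [2], also implies the result. Kifer [14] and Veretennikov [19] treat fully coupled systems in this tradition, by freezing the slow variable on short intervals and approximating the path. A third route goes through nonlinear semigroups and a comparison principle for viscosity solutions [11, 15].

The proof below does not regularize the process, the rate function, or the target path. It uses no blocks, ergodic theorem, or viscosity solutions, and no differentiability of the eigenvalue. To bound from below the probability of following a path $\phi$, we tilt by a large multiple of $\phi(t)-X^n(t)$. A deterministic inequality, Lemma 4.1, shows that the resulting martingale is exponentially small away from $\phi$, and that near $\phi$ its exponential rate is at most slightly more than the cost of $\phi$. Since the martingale has mean one, the lower bound follows.

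Most of the ingredients are known. Deriving nonconvex large deviation principles from exponential martingales is the approach of de Acosta [5, 6] and Puhalskii [18], and de Acosta's framework is the closest to ours. Correcting a test function by an eigenfunction is standard in averaging [11]. The upper bound is the usual covering argument [7, section 4.5]. The solution of the eigenvalue problem by contraction goes back to Birkhoff [1]; see also [8]. The quadratic penalty behind Lemma 4.1 is borrowed from the doubling of variables for Hamilton–Jacobi equations [4, 11], and steering toward a reference path recalls the extremal shift rule of Krasovskii and Subbotin [16]. Our contribution is to insert the gradient of this penalty directly into the martingale, so that it yields the lower bound with no further machinery. We know of no earlier proof that proceeds in this way.

## 2. The main theorem

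For $y,\alpha\in\mathbb R^d$, let $\Lambda(y,\alpha)$ be the real number for which the eigenvalue problem

$$
e^{\Lambda(y,\alpha)+\Psi(\xi)}=\int_{\mathcal S}e^{\langle\alpha,b(y,\zeta)\rangle+\Psi(\zeta)}\,p(d\zeta|y,\xi),\qquad \xi\in\mathcal S, \tag{2.1}
$$

has a bounded measurable solution $\Psi$. Set

$$
L(y,\beta)=\sup_{\alpha\in\mathbb R^d}\{\langle\alpha,\beta\rangle-\Lambda(y,\alpha)\}. \tag{2.2}
$$

Define $I_x(\phi)=\int_0^1L(\phi(t),\dot\phi(t))\,dt$ for absolutely continuous $\phi$ with $\phi(0)=x$, and $I_x(\phi)=\infty$ for all other $\phi\in\mathcal C([0,1]:\mathbb R^d)$.

**THEOREM 2.1.** *Assume Hypothesis* H.1, *and fix $x\in\mathbb R^d$ and $\xi\in\mathcal S$. Then $I_x$ has compact level sets, and for all closed $F$ and open $O$ in $\mathcal C([0,1]:\mathbb R^d)$,*

$$
\limsup_{n\to\infty}\frac1n\log P_{x,\xi}\{X^n\in F\}\le-\inf_F I_x, \tag{2.3}
$$

$$
\liminf_{n\to\infty}\frac1n\log P_{x,\xi}\{X^n\in O\}\ge-\inf_O I_x. \tag{2.4}
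$$

*Remarks.*

(1) Theorem 2.1 of [2] is the special case in which $\mathcal S$ is compact and the two additional continuity requirements hold. See also section 5.

(2) Lemma A.1 shows that $\Lambda$ is well defined and continuous, with $\Lambda(y,0)=0$. Hence $L$ is nonnegative and lower semicontinuous, and the integral defining $I_x$ makes sense.

We now fix some notation. Let $\Gamma$ be the set of $B$-Lipschitz paths on $[0,1]$ that start at $x$. It is compact by the Arzelà–Ascoli theorem, and it contains every realization of $X^n$. Its elements take values in the ball $\Delta=\{y:|y-x|\le B\}$. Let $a,A$ be the constants of H.1(c) for this ball, and put

$$
\omega(r)=\sup\big\{\|\log\tilde p^y-\log\tilde p^{y'}\|_\infty:\ y,y'\in\Delta,\ |y-y'|\le r\big\}. \tag{2.5}
$$

The function $\omega$ is nondecreasing. By H.1(c), it is bounded by $\log(A/a)$ and tends to $0$ as $r\to0$.

We prove (2.3) in section 3 and (2.4) in section 4. The appendix proves the two elementary lemmas on $\Lambda$ and $I_x$ that these sections use, including the compactness of the level sets.

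## 3. Proof of the upper bound

We begin with the only probabilistic estimate in the paper. For a continuous function $f:[0,1]\times\Delta\to\mathbb R^d$ and $\psi\in\Gamma$, define

$$
J_f(\psi)=\int_0^1\Big[\big\langle f(t,\psi(t)),\dot\psi(t)\big\rangle-\Lambda\big(\psi(t),f(t,\psi(t))\big)\Big]\,dt. \tag{3.1}
$$

**THEOREM 3.1.** *Under Hypothesis* H.1, *for every continuous $f:[0,1]\times\Delta\to\mathbb R^d$,*

$$
\lim_{n\to\infty}\frac1n\log E_{x,\xi}\,e^{nJ_f(X^n)}=0.
$$

*Proof.* Let $\Psi_{y,\alpha}$ be the solution of (2.1) given by Lemma A.1. By that lemma, the three maps

$$
(t,y)\mapsto f(t,y),\qquad (t,y)\mapsto\Lambda(y,f(t,y)),\qquad (t,y)\mapsto\Psi_{y,f(t,y)}
$$

are continuous on the compact set $[0,1]\times\Delta$, the last one in the supremum norm. Hence $\|\Psi_{y,f(t,y)}\|_\infty\le C$ for some constant $C$. Moreover, there are numbers $\varepsilon_n\to0$ such that each map changes by at most $\varepsilon_n$ when $t$ changes by at most $1/n$ and $y$ by at most $B/n$.

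Write $\alpha_j=f(j/n,X_j^n)$ and $\Psi_j=\Psi_{X_j^n,\alpha_j}$, and let

$$
D_j=\big[\langle\alpha_j,b(X_j^n,Z_{j+1}^n)\rangle-\Lambda(X_j^n,\alpha_j)\big]+\big[\Psi_j(Z_{j+1}^n)-\Psi_j(Z_j^n)\big].
$$

These are random variables, because $\Psi_{y,\alpha}(\zeta)$ is continuous in $(y,\alpha)$ and measurable in $\zeta$, and so jointly measurable. Equations (1.1) and (2.1) give $E_{x,\xi}[e^{D_j}\mid\mathcal F_j^n]=1$. Therefore

$$
E_{x,\xi}\exp\sum_{j=0}^{n-1}D_j=1. \tag{3.2}
$$

On $(j/n,(j+1)/n)$ we have $\dot X^n(t)=b(X_j^n,Z_{j+1}^n)$ and $|X^n(t)-X_j^n|\le B/n$. Thus the sum of the first brackets in the $D_j$ differs from $nJ_f(X^n)$ by at most $n(B+1)\varepsilon_n$. The sum of the second brackets is

$$
\Psi_n(Z_n^n)-\Psi_0(Z_0^n)+\sum_{j=0}^{n-1}(\Psi_j-\Psi_{j+1})(Z_{j+1}^n),
$$

whose absolute value is at most $2C+n\varepsilon_n$. It now follows from (3.2) that

$$
\big|\log E_{x,\xi}\,e^{nJ_f(X^n)}\big|\le 2C+n(B+2)\varepsilon_n. \qquad\square
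$$

For the upper bound we need only tilts $f(t,y)=g(t)$ with $g$ continuously differentiable. According to Lemma A.2, the corresponding functionals $J_g$ are continuous on $\Gamma$, and their supremum is $I_x$.

*Proof of* (2.3). Take a real number $c<\inf_FI_x$. The relatively open sets $\{\psi\in\Gamma:J_g(\psi)>c\}$ cover the compact set $F\cap\Gamma$. Choose a finite subcover, given by $g_1,\dots,g_m$. Markov's inequality yields

$$
P_{x,\xi}\{X^n\in F\}\le e^{-nc}\sum_{i=1}^mE_{x,\xi}\,e^{nJ_{g_i}(X^n)}.
$$

By Theorem 3.1, the left side of (2.3) is at most $-c$. Now let $c$ increase to $\inf_FI_x$. $\square$

## 4. Proof of the lower bound

We apply Theorem 3.1 again, this time with a tilt that points from the current position to the target path. Besides the definition of $L$, we use only the estimate

$$
\Lambda(y,\alpha)-\Lambda(y',\alpha)\le\omega(|y-y'|)+K|\alpha|\,|y-y'|,\qquad y,y'\in\Delta,\ \alpha\in\mathbb R^d, \tag{4.1}
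$$

which is part of Lemma A.1. The gain $\kappa$ below decreases in time fast enough to absorb the last term of (4.1).

**LEMMA 4.1.** *Assume Hypothesis* H.1. *Let $\phi\in\Gamma$ and $M>0$, and define*

$$
f(t,y)=\kappa(t)\,(\phi(t)-y),\qquad \kappa(t)=Me^{2(K+1)(1-t)}.
$$

*Then for every $\psi\in\Gamma$,*

$$
J_f(\psi)\le I_x(\phi)+\omega(\|\phi-\psi\|_\infty)-M\int_0^1|\phi-\psi|^2\,dt. \tag{4.2}
$$

*Proof.* Put $u=\phi-\psi$ and $\alpha=\kappa u$, so that $\alpha(t)=f(t,\psi(t))$. For almost every $t$,

$$
\begin{aligned}
\langle\alpha,\dot\psi\rangle-\Lambda(\psi,\alpha)
&=\big[\langle\alpha,\dot\phi\rangle-\Lambda(\phi,\alpha)\big]+\big[\Lambda(\phi,\alpha)-\Lambda(\psi,\alpha)\big]-\kappa\langle u,\dot u\rangle\\
&\le L(\phi,\dot\phi)+\omega(|u|)+K\kappa|u|^2-\kappa\langle u,\dot u\rangle\\
&=L(\phi,\dot\phi)+\omega(|u|)-\kappa|u|^2-\frac{d}{dt}\Big(\frac{\kappa|u|^2}{2}\Big).
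\end{aligned}
$$

The inequality comes from (2.2) and (4.1), and the last equality from $\dot\kappa=-2(K+1)\kappa$. Integrate over $[0,1]$. Since $u$ is Lipschitz and $u(0)=0$, the final term contributes $-\kappa(1)|u(1)|^2/2\le0$. Since $\kappa\ge M$ and $\omega$ is nondecreasing, (4.2) follows. $\square$

*Proof of* (2.4). Let $\phi\in O$ satisfy $I_x(\phi)<\infty$; if there is no such path, there is nothing to prove. By Lemma A.2, $\phi\in\Gamma$. Take $\delta>0$ so small that the open ball of radius $\delta$ about $\phi$ lies in $O$.

The set $\{\psi\in\Gamma:\|\psi-\phi\|_\infty\ge\delta\}$ is compact, and $\int_0^1|\phi-\psi|^2dt$ is continuous and positive on it. The integral is therefore at least some $\eta>0$ on this set. Choose $M$ so that

$$
I_x(\phi)+\log(A/a)-M\eta\le-1,
$$

and let $f$ be as in Lemma 4.1. Note that $f$ does not depend on $n$. By (4.2), for $\psi\in\Gamma$ we have $J_f(\psi)\le I_x(\phi)+\omega(\delta)$ inside the ball and $J_f(\psi)\le-1$ outside it. Consequently

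$$
E_{x,\xi}\,e^{nJ_f(X^n)}\le e^{n(I_x(\phi)+\omega(\delta))}\,P_{x,\xi}\{X^n\in O\}+e^{-n}.
$$

By Theorem 3.1 the left side is $e^{o(n)}$, and it remains so after $e^{-n}$ is subtracted. Hence

$$
\liminf_{n\to\infty}\frac1n\log P_{x,\xi}\{X^n\in O\}\ge-I_x(\phi)-\omega(\delta).
$$

Let $\delta\to0$, and then optimize over $\phi\in O$. $\square$

## 5. The case of noncompact $\mathcal S$

For noncompact $\mathcal S$, section 5 of [2] adds a Lyapunov condition in order to make the control measures tight. No such condition appears in Theorem 2.1 above, because we never pass to a limit in measures on $\mathcal S$. In fact the topology of $\mathcal S$ plays no role, and the theorem and its proof hold as written for any measurable space $\mathcal S$. The two-sided bound in H.1(c) is still a real restriction. It excludes, for example, Gaussian autoregressive noise with a nonzero coefficient.

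## Appendix A. Properties of the functions $\Lambda$ and $I_x$

Hypothesis H.1 is in force throughout this appendix. Fix a point $\xi_0\in\mathcal S$.

**LEMMA A.1.**

(a) *For each $(y,\alpha)$, equation* (2.1) *has exactly one solution $(\Lambda(y,\alpha),\Psi_{y,\alpha})$ with $\Psi_{y,\alpha}$ bounded, measurable, and zero at $\xi_0$.*

(b) *Let $\Delta\subset\mathbb R^d$ be any compact set, with $a,A$ as in* H.1(c) *and $\omega$ as in* (2.5). *For $y,y'\in\Delta$ and $\alpha,\alpha'\in\mathbb R^d$, put*

$$
\varepsilon=\omega(|y-y'|)+K|\alpha|\,|y-y'|+B|\alpha-\alpha'|.
$$

*Then*

$$
|\Lambda(y,\alpha)-\Lambda(y',\alpha')|\le\varepsilon,\qquad \|\Psi_{y,\alpha}-\Psi_{y',\alpha'}\|_\infty\le\frac{2A}{a}\,\varepsilon.
$$

(c) *For all $y$ and $\alpha$, $|\Lambda(y,\alpha)|\le B|\alpha|$.*

*Proof.* (a) Take $a,A$ for any compact set containing $y$. For bounded measurable $v:\mathcal S\to\mathbb R$, define the bounded measurable function

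$$
Gv(\xi)=\log\int_{\mathcal S}e^{\langle\alpha,b(y,\zeta)\rangle+v(\zeta)}\,\tilde p^y(\xi,\zeta)\,\vartheta(d\zeta).
$$

The map $G$ is monotone and commutes with the addition of constants. It therefore acts on the Banach space of bounded measurable functions modulo constants, normed by $\operatorname{osc}v=\sup v-\inf v$. Equation (2.1) reads $G\Psi=\Psi+\Lambda$, so it says that $\Psi$ is a fixed point in this space. By the contraction mapping theorem, it suffices to show that

$$
\operatorname{osc}\big(G(v+w)-Gv\big)\le(1-a/A)\operatorname{osc}w. \tag{A.1}
$$

For $s\in[0,1]$, let $\nu_s$ be the probability measure proportional to $e^{\langle\alpha,b(y,\cdot)\rangle+v+sw}\vartheta$. Let $\mu_{s,\xi}$ be the probability measure proportional to $\tilde p^y(\xi,\cdot)\nu_s$. Then

$$
\frac{d}{ds}G(v+sw)(\xi)=\int w\,d\mu_{s,\xi},\qquad \mu_{s,\xi}\ge\frac aA\,\nu_s.
$$

Thus $\mu_{s,\xi}$ is the sum of a measure independent of $\xi$ and a nonnegative measure of mass $1-a/A$. The oscillation in $\xi$ of the derivative is therefore at most $(1-a/A)\operatorname{osc}w$. Integration in $s$ gives (A.1).

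(b) Let primes denote the objects associated with $(y',\alpha')$. The logarithms of the integrands defining $Gv$ and $G'v$ differ by at most $\varepsilon$, so $\|Gv-G'v\|_\infty\le\varepsilon$ for every $v$. With $m=\sup(\Psi-\Psi')$, monotonicity gives

$$
\Psi+\Lambda=G\Psi\le G\Psi'+m\le\Psi'+\Lambda'+\varepsilon+m.
$$

Subtracting $\Psi'$ and taking the supremum, we find $\Lambda\le\Lambda'+\varepsilon$. The same argument applies with $G$ and $G'$ interchanged. Next, by (A.1),

$$
\operatorname{osc}(\Psi-\Psi')=\operatorname{osc}(G\Psi-G'\Psi')\le(1-a/A)\operatorname{osc}(\Psi-\Psi')+2\varepsilon.
$$

Since $\Psi-\Psi'$ vanishes at $\xi_0$, we obtain $\|\Psi-\Psi'\|_\infty\le\operatorname{osc}(\Psi-\Psi')\le2A\varepsilon/a$.

(c) For $\alpha=0$ the pair $(0,0)$ solves (2.1). Apply (b) with $y'=y$ and $\alpha'=0$. $\square$

For a bounded measurable $g:[0,1]\to\mathbb R^d$, let $J_g$ be given by (3.1) with $f(t,y)=g(t)$.

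**LEMMA A.2.** *The function $I_x$ is infinite outside $\Gamma$. For $g\in\mathcal C^1([0,1]:\mathbb R^d)$ the functional $J_g$ is continuous on $\Gamma$, and*

$$
I_x(\psi)=\sup_{g\in\mathcal C^1}J_g(\psi),\qquad\psi\in\Gamma. \tag{A.2}
$$

*In particular, $I_x$ has compact level sets.*

*Proof.* Lemma A.1(c) gives $L\ge0$, and $L(y,\beta)=\infty$ when $|\beta|>B$. This proves the first assertion. Continuity of $J_g$ follows from that of $\Lambda$ and from the formula

$$
J_g(\psi)=\langle g(1),\psi(1)\rangle-\langle g(0),x\rangle-\int_0^1\big[\langle\dot g,\psi\rangle+\Lambda(\psi,g)\big]\,dt.
$$

By (2.2), $J_g\le I_x$. For the reverse inequality in (A.2), fix $\psi\in\Gamma$ and a dense sequence $q_1=0,q_2,\dots$ in $\mathbb R^d$. Let $g_k(t)$ be the first of $q_1,\dots,q_k$ that maximizes $\langle q_i,\dot\psi(t)\rangle-\Lambda(\psi(t),q_i)$. These maxima are nonnegative, and by continuity of $\Lambda$ they increase to $L(\psi(t),\dot\psi(t))$ for almost every $t$. Monotone convergence gives $J_{g_k}(\psi)\to I_x(\psi)$.

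Each $g_k$ is bounded and measurable, so by mollification it is the almost everywhere limit of a uniformly bounded sequence of smooth functions. Dominated convergence then gives $J_{g_k}(\psi)\le\sup_{g\in\mathcal C^1}J_g(\psi)$, and (A.2) follows.

Finally, (A.2) and the first assertion show that each level set of $I_x$ is a closed subset of the compact set $\Gamma$. $\square$
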